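# A Three-Scale Activation Function with Optimally Stable Gradients for Binary Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with Heaviside activations can be trained through a smooth approximation of the step, provided that gradients survive backpropagation. Park et al. (2026) proved that their Heavy-Tailed Activation Function (HTAF) has a slower exponential gradient decay than the sigmoid of the same slope. They left open the removal of gradient vanishing. We solve the corresponding optimization problem, asymptotically, for deep networks at Gaussian initialization.

Consider all monotone approximations of the step with accuracy $\epsilon$ and slope at most $\beta/4$, in a network of width $n$ and depth $L$. The best possible probability that every layer has gradient norm in $[1/K,K]$ is
$$e^{-\mu}\,\mathbb P\Big(\sup_{t\le\lambda}|B_t|\le\log K\Big)+o(1),$$
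where $B$ is a Brownian motion and $\lambda,\mu$ are explicit multiples of $L/(n\epsilon)$ and $nL/\beta$. The optimum is attained by a smooth *Three-Scale Activation Function (TSAF)*, whose gradient also has a polynomial tail. Gradients can therefore be kept stable with probability tending to one exactly when $L/\epsilon\ll n\ll\beta/L$. For HTAF and the sigmoid, the same probability tends to zero at every width and depth.

## 1 Introduction

Binary activations make inference cheap, but the Heaviside function gives backpropagation nothing to work with. One remedy keeps the step in the forward pass and substitutes another derivative in the backward pass [2, 10, 15]. Another trains with a smooth approximation and restores the step afterwards. The second remedy uses true gradients, and its difficulty is that a steep approximation saturates.

Park et al. [11] address saturation with
$$\mathrm{HTAF}(x|\alpha_0,\alpha_1)=\sigma(\alpha_1\tanh(\alpha_0x)),$$
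where $\sigma$ is the sigmoid. Their main result, Theorem 3.3, has three parts. The gradient decays like $e^{-2\alpha_0|x|}$. The slope at zero is $\alpha_0\alpha_1/4$. For each $r<1$, the tail gradient can exceed that of the Scaled Sigmoid (SS) $\sigma(\beta x)$ of equal slope by a factor of order $e^{r\beta|x|}$.

That theorem compares two activations, at one neuron, as $|x|\to\infty$. It does not say what happens to a gradient that crosses many layers, or how well any activation can do. Park et al. observe vanishing gradients with five hidden layers, and name this limitation as a problem for future research.

In this paper, we strengthen the one-neuron theorem and then answer both questions at initialization. Our contributions are the following.

1. We construct TSAF, whose slope at zero and tail gradient can be prescribed separately. Its tail is polynomial and does not shrink as the slope grows (Theorem 3.2).
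2. We determine, with exact constants, the largest probability of stable gradients that any monotone approximation of the step can give a deep network. TSAF attains it (Theorem 3.3).
3. We deduce sharp laws for the stable depth: it is of order $\min\{n\epsilon,\beta/n\}$ under the accuracy criterion of [11], and $n\eta^{2/3}$ under mean error $\eta$ (Corollary 3.4).
4. We show that no choice of parameters or width makes HTAF or SS stable in this setting (Theorem 3.5).

## 2 Related works

### 2.1 Gradients for binary activations

**Surrogate shapes.** Polynomial tails are familiar from SuperSpike [15], and rectangular windows from the clipped straight-through estimator [9]. Herranz-Celotti and Rouat [8] choose the height, width and tail of a surrogate from stability conditions. TSAF borrows both shapes. Here, however, they must be parts of the true derivative of a nearly binary function, so that the derivative has total mass close to one, almost all of it near zero.

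**Mean-field theory.** At infinite width, gradients keep their size when the weight variance times $\mathbb E\phi'(z)^2$ equals one [12]. Blumenfeld, Gilboa and Soudry [3] develop this theory for quantized activations, including the Jacobian of the straight-through estimator.

### 2.2 Gradients at finite width

Hanin and Nica [6] prove a log-normal limit for products of random matrices with independent Bernoulli$(p)$ masks, with $p$ bounded away from zero. For Gaussian weights, the log squared norm has variance $(3/p-1)L/n$. Caesar [4] expands the drift and variance of the log gradient to order $1/n$ for a given activation, and derives the resulting shift of the critical point. The constant $3$ in our formula and the calibration (4) below are what these two works suggest for a rectangular derivative.

Those works analyze a given model. Our upper bound holds for every admissible activation, which may depend on $n$ and $L$ and have an arbitrarily irregular derivative. We handle the dependence between the forward and backward passes by Gaussian conditioning, which Yang [14] uses at fixed depth.

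## 3 Three-Scale Activation Function and its optimality

### 3.1 Notation

Let $H(x)=\mathbb I(x\ge0)$ and $[L]=\{1,\dots,L\}$. We write $p_q$ for the density of $N(0,q)$ and $B$ for a standard Brownian motion.

For $\epsilon,\tau\in(0,1/2)$ and $\beta>0$, let $\mathcal A(\epsilon,\tau,\beta)$ be the class of nondecreasing $C^1$ functions $\phi:\mathbb R\to[0,1]$ with
$$\sup_{|x|\ge\epsilon}|\phi(x)-H(x)|\le\tau\qquad\text{and}\qquad\sup_x\phi'(x)\le\beta/4 .$$
The accuracy criterion of [11, Proposition 3.1] is the case $\tau=\epsilon$.

Fix $v_w,v_b>0$. For an input $h_{-1}=\mathbf x\in[0,1]^d$, consider the network of width $n$
$$z_\ell=W_\ell h_{\ell-1}+b_\ell,\quad h_\ell=\phi(z_\ell)\quad(0\le\ell\le L),\qquad f=W_{L+1}h_L\in\mathbb R .$$
All parameters are independent centered Gaussians. Weights have variance $v_w/\text{fan-in}$ and biases have variance $v_b$. Layer $0$ embeds the input. With $\delta_\ell=\nabla_{z_\ell}f$ and a fixed $K>1$, the event of *stable gradients* is
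$$E_K=\{K^{-1}\le\|\delta_\ell\|_2\le K\ \text{ for all }\ell\in[L]\}.$$
Finally, put $\bar q=v_b+v_w/2$, $\bar p=(2\pi\bar q)^{-1/2}$, and
$$k=2\bar p\,n\epsilon,\qquad\lambda=\frac{3L}{4k},\qquad\mu=\frac{4\bar p\,nL}{\beta},\qquad\Psi_K(\lambda)=\mathbb P\Big(\sup_{t\le\lambda}|B_t|\le\log K\Big).\tag{1}$$
Asymptotically, $k$ is the mean number of pre-activations of a layer that fall in $[-\epsilon,\epsilon]$.

### 3.2 Three-Scale Activation Function

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ for $|t|\le1-\epsilon$ and to $0$ for $|t|\ge1$, with $\int\chi=2-\epsilon$. Take $\beta$ and $\gamma\ge0$ such that
$$(2-\epsilon)\epsilon\beta\ge4\qquad\text{and}\qquad(2-\epsilon)\epsilon\gamma+\tau<1 .\tag{2}$$
The values $\epsilon=0.1$ and $\beta=22$ used in [11] satisfy the first condition. Define
$$\mathrm{TSAF}(x)=\int_{-\infty}^x\Big\{\beta'\chi(t/\omega)+\gamma\chi(t/\epsilon)+\frac{\tau}{\pi(1+t^2)}\Big\}dt,\tag{3}$$
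where
$$\beta'=\frac\beta4-\gamma-\frac\tau\pi,\qquad\omega=\frac{1-\tau-(2-\epsilon)\epsilon\gamma}{(2-\epsilon)\beta'} .$$
We call the three terms in (3) the *spike*, the *shoulder* and the *tail*.

**Proposition 3.1.** *Under (2), we have $\beta'>0$ and $0<\omega\le\epsilon$, and TSAF is a $C^\infty$ member of $\mathcal A(\epsilon,\tau,\beta)$.*

The next theorem is the direct counterpart of [11, Theorem 3.3].

**Theorem 3.2.** *Under (2), the following hold.*

*(a) For $|x|\ge\epsilon$, $\ \mathrm{TSAF}'(x)=\tau/(\pi(1+x^2))$.*

*(b) $\mathrm{TSAF}'(0)=\beta/4$, the slope of $\sigma(\beta x)$ at zero.*

*(c) We have*
$$\lim_{|x|\to\infty}x^2e^{-\beta|x|}\,\frac{\mathrm{TSAF}'(x)}{\partial\sigma(\beta x)/\partial x}=\frac{\tau}{\pi\beta}.$$
*Moreover, for all $|x|\ge\epsilon$ and all $\alpha_0,\alpha_1>0$ with $\alpha_0\alpha_1=\beta$,*
$$\frac{\mathrm{TSAF}'(x)}{\mathrm{HTAF}'(x|\alpha_0,\alpha_1)}\ge\frac{\tau\exp\big(\sqrt{8\beta|x|}\big)}{4e^2\pi\beta(1+x^2)} .$$

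Part (c) replaces the gain $e^{r\beta|x|}$, $r<1$, by $e^{\beta|x|}/x^2$. It also shows that at a fixed input the advantage over the best-tuned HTAF grows faster than any power of $\beta$. This statement is elementary. The main result concerns the whole network.

### 3.3 Optimal stability in deep networks

For small $\epsilon$ and $\tau$, the map $\Phi(q)=v_b+v_w\int\phi^2p_q$ has a unique fixed point $q_*$ in $[v_b,v_b+v_w]$ (Lemma A.1). We call TSAF *calibrated* if $\gamma$ lies in $[\gamma_0/2,2\gamma_0]$, where $\gamma_0=(2\bar pv_w\epsilon)^{-1/2}$, and solves
$$v_w\int_{|x|>\omega}\mathrm{TSAF}'(x)^2\,p_{q_*}(x)\,dx=\exp\Big(\frac{3}{2k}\Big).\tag{4}$$
This equation involves neither $L$ nor $K$.

**Theorem 3.3.** *Let $n,L\to\infty$, $\epsilon\to0$ and $\tau=o(\sqrt\epsilon)$, with $\beta$, $d$ and $\mathbf x$ varying arbitrarily. Then*
$$\sup_{\phi\in\mathcal A(\epsilon,\tau,\beta)}\mathbb P(E_K)=e^{-\mu}\,\Psi_K(\lambda)+o(1),\tag{5}$$
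*where an empty supremum is zero. If $\lambda$ and $\mu$ stay bounded, a calibrated TSAF eventually exists, has $\gamma\sim\gamma_0$, and attains (5).*

The two factors have different origins. A stable activation must make almost all of its rise on a set where its derivative is so large that one neuron landing there makes the gradient explode. The slope bound forces this set to have length at least about $4/\beta$, and $e^{-\mu}$ is the probability that all $nL$ neurons avoid it.

The gradient is then carried by at most about $k$ neurons per layer. Its log norm accumulates variance at least $\lambda$, which gives the factor $\Psi_K(\lambda)$. A flat shoulder achieves this minimum.

The tail mass $\tau$ does not appear in (5). Under the criterion of [11], heavy tails therefore help an individual saturated neuron, but do not improve the optimal stability in depth.

**Corollary 3.4.** *Let $n,L\to\infty$.*

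*(a) Let $\tau=\epsilon\to0$. The supremum in (5) tends to $1$ if and only if $L=o(\min\{n\epsilon,\beta/n\})$. It tends to $0$ if and only if $L/\min\{n\epsilon,\beta/n\}\to\infty$.*

*(b) Let $\eta\to0$ and $Z\sim N(0,1)$. Consider all nondecreasing Lipschitz $C^1$ functions $\phi:\mathbb R\to[0,1]$ with $\mathbb E|\phi(Z)-H(Z)|\le\eta$. The supremum of $\mathbb P(E_K)$ over them tends to $1$ if $L=o(n\eta^{2/3})$, and to $0$ if $L/(n\eta^{2/3})\to\infty$.*

We now compare with the two activations studied in [11].

**Theorem 3.5.** *Let $\phi$ be $\sigma(\beta x)$, or HTAF with $\alpha_0\alpha_1=\beta$ and $\alpha_1\ge1$. Then $\mathbb P(E_K)\to0$ as $\beta\to\infty$, uniformly in $\alpha_1$, $n$, $L\ge1$ and the input.*

An HTAF with accuracy $\epsilon=\tau\to0$ must have $\alpha_1\to\infty$ and $\beta\to\infty$. So throughout the range $L/\epsilon\ll n\ll\beta/L$, the probability of stable gradients tends to one for calibrated TSAF and to zero for every HTAF of the same accuracy.

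**Rescaling the weights.** Both theorems keep $v_w$ and $v_b$ fixed. One can also let $v_w\to0$, in which case the biases determine almost all of the binary activations. Theorem 3.5 and the factor $e^{-\mu}$ are not claimed in that regime. The bound $\mathbb P(E_K)\le\Psi_K(\lambda)+o(1)$ still holds, because only Step 2 of Appendix A.3 uses a lower bound on $v_w$. Shrinking the weights thus cannot take the stable depth beyond order $n\epsilon$.

## 4 Conclusion

We found the asymptotically optimal probability of stable gradients among all monotone smooth approximations of the Heaviside function, and an activation that attains it. When no neuron lands in its spike, the true gradient of this activation is essentially a rectangular surrogate gradient. This connects the two standard ways of training binary networks.

The results concern gradient norms for one input at initialization, and we report no experiments. They do not guarantee successful training, and they do not remove the loss of correlation between different inputs described in [3]. Following the gradients during training remains open.

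## A Proofs

We use three classical results.

- **Anderson's inequality [1].** If $Y$ is a centered Gaussian vector and $D$ is a symmetric convex set, then $\mathbb P(Y+y\in D)\le\mathbb P(Y\in D)$ for every $y$.
- **Kolmogorov's converse inequality [13, §IV.2].** If $Y_1,\dots,Y_N$ are independent, centered and bounded by $b$, then $\mathbb P(\max_j|\sum_{i\le j}Y_i|\le t)\le(t+b)^2/\sum_i\operatorname{Var}Y_i$.
- **The martingale invariance principle [5, 7].** Consider a martingale difference array with $L$ terms per row. Suppose that the conditional variances summed up to $\lfloor tL\rfloor$ tend to $vt$ in probability for each $t\in[0,1]$, and that the sum of the conditional fourth moments tends to $0$ in probability. Then the interpolated partial sums converge in law in $C[0,1]$ to $(B_{vt})_{t\le1}$.

### A.1 Proofs of Proposition 3.1 and Theorem 3.2

By (2),
$$(2-\epsilon)\epsilon\beta'\ge1-(2-\epsilon)\epsilon\gamma-\tau>0 .$$
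Hence $\beta'>0$ and $0<\omega\le\epsilon$. The integrand in (3) is smooth, positive and even. Its integral is $1$, and its maximum $\beta/4$ is attained at zero. For $|x|\ge\epsilon$ only the tail remains, so $|\mathrm{TSAF}-H|\le\tau/2$ there. This proves Proposition 3.1 and parts (a) and (b).

The limit in (c) follows from $\sigma'(u)\sim e^{-|u|}$. For the inequality, put $y=\alpha_0|x|$, so that $\alpha_1y=\beta|x|$. We have $\sigma'(u)\le e^{-|u|}$, $\operatorname{sech}^2y\le4e^{-2y}$ and $\tanh y\ge y/(1+y)$. Thus
$$\mathrm{HTAF}'(x)=\beta\operatorname{sech}^2(y)\,\sigma'(\alpha_1\tanh y)\le4\beta\exp\Big(-2y-\frac{\beta|x|}{1+y}\Big)\le4e^2\beta e^{-\sqrt{8\beta|x|}},$$
where the last step is the arithmetic–geometric mean inequality. ∎

### A.2 Auxiliary lemmas

In this subsection $n,L\to\infty$, $L/n\to0$, $\bar\epsilon:=\epsilon+\tau\to0$, and $\phi\in\mathcal A(\epsilon,\tau,\beta)$ may vary along the sequence. Constants $c,C>0$ do not vary along the sequence. "Whp" means with probability tending to one. Put
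$$a(x)=\frac{v_w}{n}\phi'(x)^2,\qquad a_{\ell i}=a(z_{\ell i}),\qquad A_\ell=\sum_ia_{\ell i},\qquad Q_\ell=\sum_ia_{\ell i}^2 .$$
Given the earlier layers, the coordinates of $z_\ell$ are i.i.d. $N(0,q_\ell)$, where
$$q_\ell\in I:=[v_b,v_b+v_w],\qquad q_{\ell+1}=v_b+v_w\|h_\ell\|^2/n .$$
Let $\mathcal Z$ be the $\sigma$-field generated by $z_0,\dots,z_L$.

**Lemma A.1 (forward pass).** *Eventually $\Phi$ is a contraction of $I$, and $|q_*-\bar q|\le C\bar\epsilon$. With $e_\ell=q_\ell-q_*$, the following hold.*

*(a) Whp, $|e_\ell|\le(C\bar\epsilon)^\ell+n^{-2/5}$ for all $\ell\in[L]$.*

*(b) Both $\sum_{\ell=1}^Le_\ell^2$ and $\max_{j\le L}|\sum_{\ell=1}^je_\ell|$ tend to $0$ in probability.*

*(c) Whp, for all $\ell\in[L]$,*
$$\sum_iz_{\ell i}^4\le Cn\qquad\text{and}\qquad\Gamma_\ell:=n^{-1/2}\sum_i|z_{\ell i}|\sqrt{a_{\ell i}}\le o(1)\,(1+\sqrt{A_\ell}),$$
*where the $o(1)$ is deterministic and does not depend on $\ell$.*

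*Proof.* We have $|\phi^2-H|\le2\,\mathbb I(|x|<\epsilon)+2\tau$. The first two $q$-derivatives of $p_q$, and $p_q$ itself, are bounded in $L^1$ and $L^\infty$ for $q\in I$. Hence
$$|\Phi-\bar q|+|\Phi'|+|\Phi''|\le C\bar\epsilon\quad\text{on }I .$$
This gives the first claim, and
$$e_{\ell+1}=\Phi'(q_*)e_\ell+O(\bar\epsilon e_\ell^2)+\zeta_\ell,\qquad|e_{\ell+1}|\le C\bar\epsilon|e_\ell|+|\zeta_\ell|.\tag{6}$$
Here $\zeta_\ell$ is, given the past, a centered average of $n$ independent bounded variables.

By Hoeffding's inequality, $\max_\ell|\zeta_\ell|\le n^{-2/5}/2$ whp. This proves (a). Squaring and summing the inequality in (6) gives $\mathbb E\sum_{\ell=1}^Le_\ell^2\le C(\bar\epsilon^2+L/n)$. Summing the equality gives
$$\Big|\sum_{\ell=1}^je_\ell\Big|\le C\Big(\bar\epsilon+\bar\epsilon\sum_{\ell=1}^Le_\ell^2+\Big|\sum_{\ell<j}\zeta_\ell\Big|\Big).$$
Doob's inequality now proves (b).

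The first bound in (c) fails in a given layer with probability $O(1/n)$, by Chebyshev's inequality. For the second, let $D=[-\epsilon,\epsilon]\cup\{\phi'>\sqrt\tau\}$. Since $\int_{|x|>\epsilon}\phi'\le2\tau$, the length of $D$ is at most $s=2\epsilon+2\sqrt\tau$. By Cauchy–Schwarz,
$$\Gamma_\ell\le\frac{\sqrt{v_w\tau}}n\sum_i|z_{\ell i}|+\sqrt{A_\ell}\,\Big(\frac1n\sum_iz_{\ell i}^2\,\mathbb I(z_{\ell i}\in D)\Big)^{1/2}.$$
The last average has conditional mean at most $Cs$ and conditional variance at most $Cs/n$. It exceeds $Cs+\sqrt s$ with probability $O(1/n)$. A union bound over the layers finishes the proof. ∎

**Lemma A.2 (backward pass).** *There are i.i.d. standard Gaussian vectors $G_1,\dots,G_L\in\mathbb R^n$, independent of $\mathcal Z$, such that*
$$\|\delta_\ell\|^2=\prod_{j=\ell}^L\widetilde X_j,\qquad\widetilde X_\ell=\sum_ia_{\ell i}(G_{\ell i}+\kappa_\ell h_{\ell i})^2 .$$
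*Here $\kappa_L=0$ and, for $\ell<L$,*
$$\kappa_\ell=\frac{\sqrt{v_w}}{q_{\ell+1}}\frac{\langle z_{\ell+1},u_{\ell+1}\rangle}{\sqrt n}-c_\ell\frac{\langle h_\ell,G_\ell\rangle}n,\qquad0\le c_\ell\le\frac{v_w}{v_b},\tag{7}$$
*where $u_\ell=\delta_\ell/\|\delta_\ell\|$, or a fixed unit vector if $\delta_\ell=0$. Moreover, for every $\ell\in[L]$, with $z_{L+1}:=0$,*
$$\mathbb P(E_K\mid\mathcal Z)\le C\min\big\{A_\ell^{-1/2},\ A_\ell(1+\|z_{\ell+1}\|^2/n)\big\}.\tag{8}$$
*This lemma holds for all $n,L$ and every nondecreasing $C^1$ function $\phi:\mathbb R\to[0,1]$.*

*Proof.* Given $\mathcal Z$, the weight matrices are independent and Gaussian. For $\ell<L$, the rows of $W_{\ell+1}$ are independent. Row $i$ has mean $v_wz_{\ell+1,i}h_\ell/(nq_{\ell+1})$ and covariance $(v_w/n)\Sigma_\ell$, where
$$\Sigma_\ell=\mathbf I-\frac{v_w}{nq_{\ell+1}}h_\ell h_\ell^\top\succeq\frac{v_b}{v_b+v_w}\mathbf I,\qquad\Sigma_\ell^{1/2}=\mathbf I-\frac{c_\ell}nh_\ell h_\ell^\top .$$
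The vector $u_{\ell+1}$ depends only on $\mathcal Z$ and $W_{\ell+2},\dots,W_{L+1}$. Given these,
$$W_{\ell+1}^\top u_{\ell+1}=\sqrt{v_w/n}\,\big(\nu_\ell h_\ell+\Sigma_\ell^{1/2}G_\ell\big),$$
where $G_\ell$ is standard Gaussian and $\nu_\ell$ is the first term of (7). Put also $W_{L+1}^\top=\sqrt{v_w/n}\,G_L$. The chain rule gives the representation.

On $E_K$ we have $\widetilde X_\ell\in[K^{-4},K^4]$. Given $\mathcal Z$ and $G_{\ell+1},\dots,G_L$, the vector $G_\ell+\kappa_\ell h_\ell$ is distributed as an $N(0,c\mathbf I)$ vector plus an independent vector. Therefore
$$\mathbb E[e^{-\widetilde X_\ell}\mid\mathcal Z]\le\prod_i(1+2ca_{\ell i})^{-1/2}\le(1+2cA_\ell)^{-1/2}.$$
Also $\nu_\ell^2\le C\|z_{\ell+1}\|^2/n$, so $\mathbb E[\widetilde X_\ell\mid\mathcal Z]\le CA_\ell(1+\|z_{\ell+1}\|^2/n)$. Markov's inequality, applied to each bound, proves (8). ∎

Define $X_\ell=\sum_ia_{\ell i}G_{\ell i}^2$. These variables are independent given $\mathcal Z$. The next lemma allows us to use them in place of $\widetilde X_\ell$.

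**Lemma A.3 (comparison).** *Fix $R,c_0>0$. Let $j\in[L+1]$ be $\mathcal Z$-measurable, with $A_\ell\le R$ for $\ell\ge j$ and $\sum_{\ell\ge j}Q_\ell\le R$. On the event that $\min_{\ell\ge j}\widetilde X_\ell\ge c_0$ or $\min_{\ell\ge j}X_\ell\ge c_0$,*
$$\sum_{\ell\ge j}|\log\widetilde X_\ell-\log X_\ell|=o_{\mathbb P}(1).$$

*Proof.* We work on the event of Lemma A.1(c), so that $\max_{\ell\ge j}\Gamma_\ell=o(1)$. Put
$$\xi_\ell=n^{-1/2}\sum_iz_{\ell i}\sqrt{a_{\ell i}}\,G_{\ell i},\qquad\xi'_\ell=\langle h_\ell,G_\ell\rangle/n,\qquad\xi''_\ell=\sum_ia_{\ell i}h_{\ell i}G_{\ell i}.$$
Their second moments given $\mathcal Z$ are at most $C\sqrt{Q_\ell/n}$, $1/n$ and $Q_\ell$, respectively. Since $\sum_{\ell\ge j}\sqrt{Q_\ell/n}\le\sqrt{RL/n}$,
$$\Xi:=\sum_{\ell\ge j}(\xi_\ell^2+\xi_\ell'^2)=o_{\mathbb P}(1),\qquad\Xi'':=\sum_{\ell\ge j}\xi_\ell''^2=O_{\mathbb P}(1).$$

Let $l\ge j$, and suppose that $\widetilde X_\ell\ge c_0/2$ for all $\ell>l$. For these $\ell$ we have $u_{\ell i}=\sqrt{a_{\ell i}/\widetilde X_\ell}\,(G_{\ell i}+\kappa_\ell h_{\ell i})$. So (7) gives
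$$|\kappa_\ell|\le C\big(|\xi_{\ell+1}|+\Gamma_{\ell+1}|\kappa_{\ell+1}|+|\xi_\ell'|\big)\qquad(l\le\ell<L).$$
Squaring, summing and absorbing the middle term yields $\sum_{\ell\ge l}\kappa_\ell^2\le C\Xi$. Since $|\widetilde X_\ell-X_\ell|\le2|\kappa_\ell\xi''_\ell|+R\kappa_\ell^2$,
$$\sum_{\ell\ge l}|\widetilde X_\ell-X_\ell|\le C\big(\sqrt{\Xi\,\Xi''}+\Xi\big).\tag{9}$$

The right side does not depend on $l$ and is $o_{\mathbb P}(1)$. When it is below $c_0/2$, downward induction on $l$ shows, under either hypothesis, that $X_\ell,\widetilde X_\ell\ge c_0/2$ for all $\ell\ge j$. Now apply (9) with $l=j$, and use that $\log$ is Lipschitz on $[c_0/2,\infty)$. ∎

**Lemma A.4 (bounds forced by stability).** *Let*
$$T_R=\Big\{R^{-1}\le A_\ell\le R\text{ for all }\ell\in[L],\ \ \sum_{\ell=1}^LQ_\ell\le R\Big\}.$$
*Then $\lim_{R\to\infty}\limsup\mathbb P(E_K\setminus T_R)=0$.*

*Proof.* By (8) and Lemma A.1(c), the probability that $E_K$ occurs and some $A_\ell\notin[1/R,R]$ is at most $CR^{-1/2}+o(1)$. It remains to fix $R$ and consider the event $F$ that all $A_\ell\in[1/R,R]$ but $\sum_\ell Q_\ell>R'$. We show that $\limsup\mathbb P(E_K\cap F)\to0$ as $R'\to\infty$.

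On $F$, let $j$ be the largest index with $\sum_{\ell\ge j}Q_\ell>R'$. This sum is at most $R'+R^2$. Off $F$, put $j=L+1$. By Lemma A.3, up to probability $o(1)$, the event $E_K\cap F$ implies
$$\max_{l\ge j}\Big|\sum_{\ell\ge l}\log X_\ell\Big|\le t:=2\log K+1 .\tag{10}$$

Condition on $\mathcal Z$, and let $X'_\ell$ be independent copies of the $X_\ell$. Then $\mathbb E(X_\ell-X_\ell')^2=4Q_\ell$ and $\mathbb E(X_\ell-X'_\ell)^4\le CQ_\ell^2$. By the Paley–Zygmund inequality, $|X_\ell-X_\ell'|\ge\sqrt{Q_\ell}$ with probability at least an absolute constant $c_1$. The argument for (8), applied to $X_\ell/(sA_\ell)$, gives
$$\mathbb P\big(X_\ell\notin[sA_\ell,A_\ell/s]\big)\le s+e(1+2/s)^{-1/2}\le c_1/4$$
for a small absolute constant $s$.

Let $Y_\ell,Y_\ell'$ be $\log X_\ell,\log X'_\ell$ clipped to $[-b,b]$, where $b=\max\{2t,\log(R/s)\}$. Then $|Y_\ell-Y'_\ell|\ge s\sqrt{Q_\ell}/R$ with probability at least $c_1/2$. Hence $\operatorname{Var}(Y_\ell-Y_\ell')\ge cQ_\ell/R^2$.

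No clipping occurs on (10). If both copies satisfy (10), the partial sums of $Y_\ell-Y_\ell'$ stay in $[-2t,2t]$. Kolmogorov's converse inequality gives, on $F$,
$$\mathbb P\big((10)\mid\mathcal Z\big)^2\le CR^2(t+b)^2/R' .$$
This tends to $0$ as $R'\to\infty$. ∎

The last lemma separates the neurons that fall in a rare set $\Lambda$ from the others. Write $p_*=p_{q_*}$. For a Borel set $\Lambda\subset\mathbb R$, put
$$r=\int_\Lambda p_*,\qquad m(q)=n\int_{\Lambda^c}a\,p_q,\qquad w(q)=n\int_{\Lambda^c}a^2p_q,\qquad m_*=m(q_*).$$
The *mark* of neuron $(\ell,i)$ is $(z_{\ell i},G_{\ell i})$ if $z_{\ell i}\in\Lambda$, and is empty otherwise. Write $X_\ell=U_\ell+V_\ell$, where $V_\ell$ collects the marked neurons.

**Lemma A.5 (Brownian limit given the marks).** *Let $a\le\theta$ on $\Lambda^c$, where $\theta\to0$. Let $1\le\ell_0=o(L)$, and let $J\subset I$ be an interval that contains $q_*$ and, whp, every $q_\ell$ with $\ell_0\le\ell\le L$. Assume:*

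*(i) $nLr=O(L^{1/4})$ and $nL\sup_{q\in J}\int_\Lambda|p_q-p_*|\to0$;*

*(ii) $m_*\ge c$, and $|m|+|m'|+|m''|\le C$ on $J$;*

*(iii) $3Lw(q)/m_*^2\to v<\infty$, uniformly on $J$.*

*Then the law of $(z_\ell,G_\ell)_\ell$ is within $o(1)$ in total variation of a law $\widetilde{\mathbb P}$ with the following properties.*

*(a) The marks in the layers $\ell\ge\ell_0$ are i.i.d., with the law obtained from $z\sim p_*$.*

*(b) Given these marks, the conditional law of the linearly interpolated process*
$$t\longmapsto\sum_{\ell\ge\ell_0,\ \ell>(1-t)L}\Big(\log X_\ell-\log(m_*+V_\ell)+\frac v{2L}\Big)$$
*converges to that of $(B_{vt})_{t\le1}$, in probability, in the Prokhorov metric on $C[0,1]$.*

*Proof.* Define $\widetilde{\mathbb P}$ by first drawing the marks as in (a). Then run the forward pass, drawing each unmarked pre-activation of a layer $\ell\ge\ell_0$ from $p_{q_\ell}$ conditioned on $\Lambda^c$. The remaining $G_{\ell i}$ are independent standard Gaussians.

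For one neuron, this changes the conditional law by at most $\int_\Lambda|p_{q_\ell}-p_*|$ in total variation. Coupling layer by layer and using (i), the total change is $o(1)$. In particular, Lemma A.1 holds under $\widetilde{\mathbb P}$.

From now on, sums run over $\ell\ge\ell_0$, and we condition on all the marks and the earlier layers. The estimates below hold when $q_\ell\in J$. Let $N_\ell$ be the number of marked neurons in layer $\ell$, so that $\sum N_\ell=O_{\mathbb P}(L^{1/4})$. The variable $U_\ell$ is a sum of $n-N_\ell$ i.i.d. terms. Its conditional mean is
$$m_\ell=\rho_\ell\,m(q_\ell),\qquad\rho_\ell=\frac{1-N_\ell/n}{1-\int_\Lambda p_{q_\ell}},\qquad\text{where }\sum|\rho_\ell-1|=O_{\mathbb P}(L^{1/4}/n).$$
Its conditional variance is $3\rho_\ell w(q_\ell)-m_\ell^2/(n-N_\ell)$. Its conditional fourth central moment is at most
$$C\big(\theta^2w(q_\ell)+w(q_\ell)^2\big)=o(1/L).$$
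By (iii) and $L/n\to0$, the array $D_\ell=(U_\ell-m_\ell)/m_*$ satisfies the hypotheses of the invariance principle. The fourth-moment bound also gives $\max|D_\ell|\to0$ and $\sum_{\ell\le tL}D_\ell^2\to vt$ uniformly in $t$, in probability.

By (ii), $m(q_\ell)-m_*=m'(q_*)e_\ell+O(e_\ell^2)$. Lemma A.1(b) then shows that
$$\max_j\Big|\sum_{\ell\le j}(m_\ell-m_*)\Big|+\sum(m_\ell-m_*)^2=o_{\mathbb P}(1).$$
A second-order expansion of the logarithm gives, uniformly in $t$,
$$\sum_{\ell\le tL}\log(U_\ell/m_*)=\sum_{\ell\le tL}D_\ell-\frac{vt}2+o_{\mathbb P}(1).\tag{11}$$

Next, $\log X_\ell-\log(m_*+V_\ell)-\log(U_\ell/m_*)$ vanishes if $N_\ell=0$. In every case its absolute value is at most $2|\log(U_\ell/m_*)|$. The sum of these absolute values is thus whp at most
$$C\sum_{\ell:N_\ell>0}\big(|D_\ell|+|e_\ell|+|\rho_\ell-1|\big)=O_{\mathbb P}\big(L^{1/4}(L^{-1/2}+n^{-2/5})+\bar\epsilon\big)=o_{\mathbb P}(1).\tag{12}$$

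By Markov's inequality, all these convergences in probability also hold conditionally on the marks, uniformly over a set of mark configurations whose probability tends to one. Apply the invariance principle along any sequence of such configurations, and use (11) and (12). Finally reverse time, noting that $(B_v-B_{v(1-t)})_t$ has the law of $(B_{vt})_t$. ∎

### A.3 Proof of Theorem 3.3

It suffices to argue along subsequences. We therefore assume that $\lambda$ and $\mu$ converge in $[0,\infty]$, and use the same letters for their limits. Steps 1–4 prove the upper bound for an arbitrary sequence of activations and inputs. Step 5 proves the lower bound.

**Step 1: reduction to finite limits.** Suppose that the upper bound is known when both limits are finite. For $L'<L$, the top $L'+1$ hidden layers form a network of the same type, with an independent input in $[0,1]^n$. Its stability event contains $E_K$. Also, the class $\mathcal A$ grows with $\epsilon$ and with $\beta$. Fix $y>0$.

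If $\lambda=\infty$, replace $\epsilon$, $L$ and $\beta$ by
$$\epsilon'=\max\{\epsilon,\sqrt{\min(n,L)}/n\},\qquad L'=\lfloor8\bar p\,y\,n\epsilon'/3\rfloor,\qquad\max\{\beta,nL'\}.$$
Then $\epsilon'\to0$, $L'\to\infty$ and $L'=o(L)$. We obtain $\limsup\mathbb P(E_K)\le\Psi_K(y)$.

If $\lambda<\infty$ and $\mu=\infty$, replace $\beta$ by $4\bar pnL/y$ to obtain $\limsup\mathbb P(E_K)\le e^{-y}$. In both cases, letting $y\to\infty$ proves (5).

Assume from now on that $\lambda,\mu<\infty$. Then $L/n=O(\epsilon)$, so Section A.2 applies. For the upper bound we may also assume that $\mathbb P(E_K)$ converges to a positive limit. By Lemma A.4, there is then an $R_0$ with $\mathbb P(T_{R_0})\ge c$ eventually.

**Step 2: a spike is unavoidable.** Fix $R\ge1$ and let $S_R=\{x\in[-\epsilon,\epsilon]:a(x)>R\}$. We claim that its length satisfies
$$|S_R|\ge(1-o(1))\,4/\beta .\tag{13}$$

Suppose not. Since $\int_{-\epsilon}^\epsilon\phi'\ge1-2\tau$ and $\phi'\le\beta/4$, the set $S'=[-\epsilon,\epsilon]\setminus S_R$ has $\int_{S'}\phi'\ge c$ along a subsequence. By Cauchy–Schwarz, $\int_{S'}\phi'^2\ge c/\epsilon$. Thus $\sum_ia_{Li}\mathbb I(z_{Li}\in S')$ has conditional mean at least $c/\epsilon$, and conditional variance at most $R$ times its mean. So $A_L\to\infty$ in probability, contradicting $\mathbb P(T_{R_0})\ge c$.

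On $T_R$, no pre-activation of the layers $1,\dots,L$ lies in $S_R$. By Lemma A.1(a), whp $p_{q_\ell}=(1+o(1))\bar p$ on $[-\epsilon,\epsilon]$ for all $\ell\in[L]$. Successive conditioning and (13) give $\mathbb P(T_R)\le e^{-\mu}+o(1)$. With Lemma A.4, this proves the upper bound when $\lambda=0$.

**Step 3: the variance is at least $4\lambda$.** Let $\lambda>0$, so that $n=O(L/\epsilon)$. We verify the hypotheses of Lemma A.5 for
$$\theta=L^{-1/8},\qquad\Lambda=\{a>\theta\},\qquad\ell_0=\lceil\sqrt L\rceil,\qquad J=\{q\in I:|q-q_*|\le2n^{-2/5}\}.$$
The requirement on $J$ follows from Lemma A.1(a), since $(C\bar\epsilon)^{\ell_0}\le C\bar\epsilon^2\,2^{-\ell_0}=o(\epsilon/L)$. Splitting at $|x|=\log n$ shows that, for $q\in J$ and measurable $0\le g\le1$,
$$\int g\,|p_q-p_*|\le n^{-1/3}\int g\,p_*+n^{-10}.\tag{14}$$

Take $g=\min\{a^2,1\}$. Since $e^{-g}\le1-g/2$, successive conditioning gives
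$$\mathbb E\exp\sum_{\ell\ge\ell_0}\Big(\frac n2\int g\,p_{q_\ell}-\sum_ig(z_{\ell i})\Big)\le1 .$$
With probability bounded away from zero, $T_{R_0}$ occurs and all these $q_\ell$ lie in $J$. On that event $\sum_{\ell,i}g(z_{\ell i})\le R_0$. Using (14), we conclude that
$$nL\int\min\{a^2,1\}\,p_*\le C .$$
Hence $nLr\le C\theta^{-2}=CL^{1/4}$ and $w(q_*)\le C/L$. By (14), condition (i) holds, and $Lw(q)=Lw(q_*)+o(1)$ uniformly on $J$.

Whp, layer $L$ has no pre-activation in $\Lambda$. The sum of $a_{Li}$ over its unmarked neurons has conditional mean $(1+o(1))m_*+o(1)$ and conditional variance $O(1/L)$, when $q_L\in J$. Since $A_L\in[1/R_0,R_0]$ with probability at least $c$, eventually
$$1/(2R_0)\le m_*\le2R_0 .$$

Split $m=m_{\rm in}+m_{\rm out}$ according to whether $|x|\le\epsilon$. For $i=0,1,2$ we have $|\partial_q^ip_q(x)|\le C(1+x^4)p_q(x)$. So $m_{\rm in}$ and its first two derivatives are bounded on $J$. For the other part, Hölder's inequality with $a=(\sqrt a)^{2/3}(a^2)^{1/3}$ gives
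$$|\partial_q^im_{\rm out}(q)|\le C\Big(n\int_{|x|>\epsilon}\sqrt a\,(1+x^4)^{3/2}p_q\Big)^{2/3}w(q)^{1/3}\le C\Big(\frac{n\tau^2}L\Big)^{1/3}\longrightarrow0 .$$
Here we used $\int_{|x|>\epsilon}\phi'\le2\tau$ and $\tau^2=o(\epsilon)$. This proves (ii), and (iii) holds along a subsequence.

Finally, by Cauchy–Schwarz,
$$(1-o(1))\,m_*^2=m_{\rm in}(q_*)^2\le w(q_*)\,n\int_{-\epsilon}^\epsilon p_*=(1+o(1))\,k\,w(q_*).$$
Therefore $v\ge\lim3L/k=4\lambda$.

**Step 4: the upper bound.** Fix $R\ge1$ and $s>0$. Apply Lemma A.3 with $j=1$ on $T_R$ and $j=L+1$ otherwise. Up to probability $o(1)$, the event $E_K\cap T_R$ implies both of the following:

- no pre-activation of a layer $\ell\ge\ell_0$ lies in $S_R$;
- $\max_{l\ge\ell_0}|\sum_{\ell\ge l}\log X_\ell|\le2\log K+s$.

We evaluate these under $\widetilde{\mathbb P}$. Since $S_R\subset\Lambda$, the first event depends only on the marks. By (13), it has probability at most $e^{-\mu}+o(1)$.

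Given the marks, the partial sums in the second event are the process of Lemma A.5(b) plus a fixed shift. Prokhorov distance is unchanged by a common shift. We may therefore replace the process by $B_{vt}$, at the cost of another $s$ in the threshold and $o(1)$ in probability. Anderson's inequality, applied at the times $t\in L^{-1}\mathbb N$, then removes the shift. By continuity of Brownian paths,
$$\limsup\mathbb P(E_K\cap T_R)\le e^{-\mu}\,\mathbb P\Big(\sup_{t\le v}|B_t|\le2\log K+2s\Big).$$
Let $s\to0$ and $R\to\infty$. Lemma A.4, the inequality $v\ge4\lambda$ and Brownian scaling give
$$\limsup\mathbb P(E_K)\le e^{-\mu}\Psi_K(\lambda).$$

**Step 5: TSAF attains the bound.** Since $\lambda,\mu<\infty$, we have $k\to\infty$ and $\beta\epsilon\to\infty$. Uniformly for $\gamma\in[\gamma_0/2,2\gamma_0]$, condition (2) eventually holds, and $\omega\sim2/\beta=o(\epsilon)$.

The left side of (4) is then $(\gamma/\gamma_0)^2+o(1)$. It is continuous in $\gamma$, because $q_*$ is the fixed point of a uniform contraction that depends continuously on $\gamma$. So (4) has a solution, and every solution in this range satisfies $\gamma\sim\gamma_0$.

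Apply Lemma A.5 with
$$\Lambda=[-\omega,\omega],\qquad\theta=C/k,\qquad\ell_0=1,\qquad J=\{q\in I:|q-q_*|\le C\bar\epsilon+n^{-2/5}\}.$$

- Condition (i) holds because $nLr\to\mu$ and $p_q/p_*\to1$ uniformly on $J\times\Lambda$.
- Condition (ii) holds because $m_*=e^{3/(2k)}$ and $\int_{\Lambda^c}\phi'^2\le C$.
- Condition (iii) holds with $v=4\lambda$, because $w(q)\sim2\bar p\epsilon v_w^2\gamma^4/n\sim1/k$ uniformly on $J$.

Under $\widetilde{\mathbb P}$, the probability that no neuron is marked tends to $e^{-\mu}$. On this event $V_\ell=0$ for all $\ell$. The shift in Lemma A.5(b) then tends to zero uniformly, since $L\log m_*-v/2\to0$. Hence, for $0<s<2\log K$, the event
$$F=\Big\{\text{no neuron is marked},\ \ \max_{l\in[L]}\Big|\sum_{\ell\ge l}\log X_\ell\Big|<2\log K-s\Big\}$$
satisfies
$$\liminf\mathbb P(F)\ge e^{-\mu}\,\mathbb P\Big(\sup_{t\le4\lambda}|B_t|<2\log K-s\Big).$$

It remains to return to $\widetilde X_\ell$. On all of $I$ we have $m\le C$ and $w\le C/L$. Apply Markov's inequality to the sum of $a_{\ell i}^2$ over all unmarked neurons, and Chebyshev's inequality to the sum of $a_{\ell i}$ over the unmarked neurons of each layer. For large $R$, this gives
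$$\mathbb P\Big(F\cap\Big\{\max_\ell A_\ell>R\ \text{ or }\ \sum_\ell Q_\ell>R\Big\}\Big)\le C/R .$$
By Lemma A.3, $\mathbb P(F\setminus E_K)\le C/R+o(1)$. Letting $R\to\infty$ and $s\to0$ completes the proof. ∎

### A.4 Proof of Corollary 3.4

**Proof of (a).** The function $\Psi_K$ is continuous and strictly decreasing from $1$ to $0$. Also, $\lambda+\mu$ is of the same order as $L/\min\{n\epsilon,\beta/n\}$. The claim follows from (5). ∎

**Proof of (b).** Suppose that $L=o(n\eta^{2/3})$. Take the calibrated TSAF with $\epsilon=c\eta^{2/3}$, $\tau=\eta/2$ and $\beta=(nL)^2+\eta^{-2}$. Then $\lambda,\mu\to0$. The three terms of (3) contribute at most $C\omega$, $C\gamma\epsilon^2$ and $\tau/2$ to the mean error. Since $\gamma\epsilon^2=O(\epsilon^{3/2})$, the total is eventually at most $\eta$ if $c$ is small.

Conversely, let $\phi$ be monotone with mean error at most $\eta$. For every $\epsilon<1/2$,
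$$\sup_{|x|\ge\epsilon}|\phi-H|\le\frac{\eta}{\mathbb P(0\le Z\le\epsilon)}\le\frac{C\eta}\epsilon=:\tau .$$
Take $\epsilon=s\eta^{2/3}$, where $s\to\infty$ so slowly that $\epsilon\to0$ and $L/(n\epsilon)\to\infty$. Then $\tau^2/\epsilon=O(s^{-3})$. Theorem 3.3 applies with $\beta=4\sup\phi'$ and $\lambda\to\infty$. ∎

### A.5 Proof of Theorem 3.5

By (8) with $\ell=L$, it suffices to show that $\mathbb P(A_L\in[1/R,R])\to0$ for each $R$. Condition on $q_L\in I$, and write $z_i=z_{Li}$. All estimates below are uniform in $q_L$. Passing to subsequences, we have two cases.

**Case $n\ge c\beta$.** Fix $t>0$. For $|x|\le t/\beta$, the condition $\alpha_1\ge1$ gives
$$\phi'(x)\ge\beta\operatorname{sech}^2(t)\,\sigma'(t),$$
and this bound also holds for SS. By Chebyshev's inequality, with probability at least $1-C/t$ this interval contains at least $c'tn/\beta$ of the $z_i$. In that case $A_L\ge c_t\beta$, for a constant $c_t>0$. As $t$ is arbitrary, $A_L\to\infty$ in probability.

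**Case $n/\beta\to0$.** For $x>0$ put $b=\beta x$ and $y=\alpha_0x$. For HTAF,
$$-\frac{x\phi''(x)}{\phi'(x)}=2y\tanh y+b\operatorname{sech}^2(y)\tanh\Big(\frac{\alpha_1\tanh y}2\Big).$$
Fix $y_0>0$. For $y\ge y_0$ this is at least $2y_0\tanh y_0$. For $y\le y_0$ it is at least $b\operatorname{sech}^2(y_0)\tanh(b/(2+2y_0))$. So it tends to infinity with $b$, uniformly in $\alpha_1$. The same is true for SS, where it equals $b\tanh(b/2)$.

Put $x_0=(n\beta)^{-1/2}$, so that $\beta x_0\to\infty$. There is therefore an $M\to\infty$ with
$$a(x')\le(x/x')^{M}a(x)\qquad(x_0\le x\le x').\tag{15}$$

Let $U=\min_i|z_i|$. We have $\mathbb P(U<x_0)\le Cnx_0\to0$. Since $a$ is even, (15) shows that whp
$$a(U)\le A_L\le a(U)\sum_i(U/z_i)^2 .$$
The last sum has bounded mean. This is clear for $n=1$. For $n\ge2$, put $U_i=\min_{j\ne i}|z_j|$, which is independent of $z_i$. Then
$$\mathbb E(U/z_i)^2=\mathbb E\min\{1,U_i^2/z_i^2\}\le C\,\mathbb EU_i\le C/n .$$

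It thus suffices to show that $\mathbb P(U\ge x_0,\ a(U)\in[1/R',R'])\to0$ for each $R'>1$. By (15), this event confines $\log U$ to a deterministic interval of length at most $2\log(R')/M$, which tends to zero.

Let $F$ be the distribution function of $|z_1|$. Its density is decreasing, so $xF'(x)\le F(x)$. The density of $\log U$ at $\log x$ is therefore
$$nxF'(x)(1-F(x))^{n-1}\le nF(x)(1-F(x))^{n-1}\le1 .$$
Hence the probability tends to zero. ∎
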